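# Merit-Based Fairness for Both Sides of a Matching Market

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Jain, Jha and Solanki for assigning teaching assistants (TAs) to courses, grades decide which TAs may complain, while separate valuations measure what the instructors gain. We ask whether a merit-based envy-free matching can always be fair *among the courses* as well. We let a course compare its average utility with that of another course, counting only those TAs who would be as happy with it and who meet the lowest grade in its current team. Envy-freeness up to one TA in this sense is called *merit-based EF1*.

Assume that no two applicants to a course have the same grade in it. We prove that some matching is merit-based envy-free, non-wasteful and merit-based EF1, for all capacities, valuations and ties in the TAs' preferences. It can be obtained by announcing grade cutoffs and letting the instructors hold a draft. Finding such a matching is PPAD-complete, even when every TA applies to at most three courses and the capacities take three constant values. It remains so if the courses accept any constant-factor approximation. The problem is solvable in polynomial time when ties have length at most two, when valuations follow grades, or when the number of courses is constant.

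## 1 Introduction

A department that assigns TAs to courses answers to two groups. A TA objects when a course she prefers goes to someone with a lower grade in it. An instructor objects when a colleague receives all the experienced TAs, although they would have been just as happy in her course and are just as eligible for it. The two objections rest on different information, since a good grade and a good TA are not the same thing.

Jain, Jha and Solanki [12] built a model around this distinction. They protect TAs by *merit-based envy-freeness* and protect courses by a lower bound on average utility. Their requirements may be impossible to meet, and deciding whether they can be met is NP-complete already for two courses. We keep their model and their notion for TAs, and ask the following question.

> When grades and valuations are unrelated, can both objections always be met at once? If so, how hard is it to meet them?

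**Mathematical Formulation.** There is a set $X$ of $n$ courses and a set $T$ of $m$ TAs. A TA $t$ has a utility $u_t(x)\in\mathbb Z_{\ge0}$ and a grade $g_t(x)$ for each course $x$. She *applies* to $x$ if $u_t(x)>0$, and we set $u_t(\emptyset)=0$. A course $x$ has a capacity $c_x\ge1$ and an additive valuation $v_x$ with integer values, positive on its applicants and zero elsewhere.

**Throughout the paper, no two applicants to a course have the same grade in it.**

A *matching* $\mu\colon T\to X\cup\{\emptyset\}$ assigns TAs only to courses to which they apply, and each team $A_x=\mu^{-1}(x)$ has at most $c_x$ members. It is *feasible* if every course is full. We write $\mathsf{AvgUtil}(x)=v_x(A_x)/c_x$.

An applicant $t$ is *qualified* for $x$ if $x$ has a vacancy or $g_t(x)\ge g_{t'}(x)$ for some $t'\in A_x$. Course $x$ *claims* $t$ if $t$ is qualified for $x$ and $u_t(x)\ge u_t(\mu(t))$. For $x\neq y$, let $B_{xy}$ be the set of TAs in $A_y$ claimed by $x$, and put

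$$
\beta(x,y)=\frac{v_x(B_{xy})-\max_{t\in B_{xy}}v_x(t)}{c_y},
$$

with $\beta(x,y)=0$ if $B_{xy}$ is empty. We impose one condition for each side.

- **Stability.** No TA $t$ is qualified for a course $x$ with $u_t(x)>u_t(\mu(t))$. This is merit-based envy-freeness together with non-wastefulness, which says that no TA prefers a course with a vacancy. For feasible matchings it is exactly the merit-based envy-freeness of [12].
- **Merit-based EF1 (MEF1).** For all courses $x\ne y$, we have $\mathsf{AvgUtil}(x)\ge\beta(x,y)$.

For $K\ge1$, a matching is *$K$-MEF1* if $K\cdot\mathsf{AvgUtil}(x)\ge\beta(x,y)$ for all $x\ne y$.

**Significance of the Fairness Notion.** Stability is indifferent to how a TA's ties are resolved, but the instructors are not. In a stable matching, a course claims a TA of another course precisely when she would block the matching had she broken a tie in its favour. MEF1 asks that these undecided TAs be shared fairly. Dividing by capacities follows the use of averages in [12] and gives the form of weighted EF1 [3].

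A course whose team has high grades claims few TAs, so its guarantee is weaker. Some restriction of this kind is necessary: if either condition in the definition of a claim is dropped, no approximation of the guarantee is compatible with stability (Proposition 1).

The obvious procedures fail. If instructors pick by value, a TA with a higher grade may be left out. If they take turns picking by grade, the result may be unfair. For instance, take two courses of capacity two and four TAs who like both equally. Let the TAs, in decreasing order of grade in both courses, have values $9,1,9,1$. The second course ends with average utility $1$, while its benchmark $\beta$ is $9/2$.

**Our Contribution.** We show that the two objections can always be met, and we locate the tie length at which doing so becomes hard. Table 1 lists the results.

**Existence of Solution.** A stable MEF1 matching always exists (**Theorem 6**). More strongly, for every order of turns there are grade cutoffs under which a draft by the instructors clears the market. If all TAs apply to all courses and there are at least as many TAs as seats, the matching is feasible (**Corollary 2**).

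**Hardness Results.** Finding a stable MEF1 matching is PPAD-complete with ties of length three and constant capacities. The same holds for $K$-MEF1, for every constant $K$ (**Theorem 1**). Each condition is easy to satisfy without the other, so the difficulty lies in combining them. The reduction uses unequal capacities. For equal capacities, we prove that finding clearing cutoffs for a round-robin draft is PPAD-complete (**Theorem 2**).

**Polynomial Time Algorithms.** A stable MEF1 matching can be found in polynomial time when ties have length at most two (**Theorem 3**), so the tie length in Theorem 1 is optimal unless PPAD ⊆ FP. The problem is also easy when valuations follow grades (**Theorem 4**) or the number of courses is constant (**Theorem 5**).

| Restriction | Capacities | Object sought | Result | Theorem |
|---|---|---|---|---|
| none | arbitrary | stable MEF1 matching | exists; in PPAD | 6 |
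| ties of length ≤ 3 | 8, 128, 384 | stable MEF1 matching | PPAD-complete | 1 |
| ties of length ≤ 2 | all equal to 8 | clearing cutoffs for round robin | PPAD-complete | 2 |
| ties of length ≤ 2 | arbitrary | stable MEF1 matching | polynomial | 3 |
| valuations follow grades | arbitrary | stable MEF1 matching | polynomial | 4 |
| constant number of courses | arbitrary | stable MEF1 matching | polynomial | 5 |

*Table 1: Summary of results. Grades within a course are distinct in every row.*

**Related Work.** The closest work is by Igarashi, Kamiyama, Kawase, Suksompong, Sumita and Yokoi [10]. In their model, one ranking per team determines both the priority of participants and the welfare of the team. They compute in polynomial time an allocation without justified envy among participants that is also *team-justified EF1*, meaning that a team counts only participants who are willing to join it. Their algorithm is moreover Pareto optimal and group-strategyproof for participants, properties that we do not pursue.

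With a single ranking, an unqualified TA is no better than anyone a course already has, so they need no qualification test. Once merit and value are separated, their fairness notion can be unattainable (Proposition 1). We show that existence is restored by the qualification test, but that efficient computation is not, unless PPAD ⊆ FP. Theorem 4 is a direct adaptation of their Algorithm 2, included to mark this boundary.

Earlier, Igarashi, Kawase, Suksompong and Sumita [11] showed that unrestricted EF1 is incompatible with justified envy-freeness. Csáji and Sun [5] and Sheng and Yokoi [14] optimize institutional objectives over stable matchings, whereas we seek a guarantee that holds in every instance.

Several of our tools are known. Cutoffs are a standard description of stable matchings [1], and our order of turns is that of Chakraborty, Igarashi, Suksompong and Zick [3]. Decomposing a fractional assignment is used to obtain EF1 outcomes in [2] and stable outcomes in [13]. Our hardness proofs start from Pure-Circuit [6]. Csáji [4] uses that problem to show PPAD-hardness of integral stable matching in unimodular hypergraphs, and he also encodes a node by three agents who move from a first to a second choice. In our setting stability alone is easy [8], and negation has to be produced by the fairness condition.

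## 2 Preliminaries

Let $N(x)$ be the set of applicants to $x$, and let $d_x=|N(x)|$. The *rank* $r_x(t)\in\{1,\dots,d_x\}$ is the position of $t$ in increasing order of grade in $x$. A *tier* of a TA is a maximal set of courses to which she gives the same positive utility. The *tie length* is the largest size of a tier. Each course fixes a strict order $\succ_x$ on $N(x)$ by decreasing value, breaking ties by index. Proofs of results marked ♣ are in the appendix.

**Cutoffs.** A *cutoff vector* $p$ has integer entries $0\le p_x\le d_x$. An applicant $t$ *passes* $x$ if $r_x(t)>p_x$. Her *demand set* $D_t(p)$ consists of her favourite courses among those she passes. A matching $\mu$ is *supported by $p$* if both of the following hold.

1. $\mu(t)\in D_t(p)$ whenever $D_t(p)\neq\emptyset$, and $t$ is unassigned otherwise.
2. Every course with $p_x>0$ is full.

**Lemma 1.** *If $\mu$ is supported by $p$, then $\mu$ is stable, and $x\in D_t(p)$ whenever $x$ claims $t$.*

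*Proof.* Let $t$ be qualified for $x$. Either $x$ has a vacancy and $p_x=0$, or the rank of $t$ is at least that of a member of $A_x$. In both cases $t$ passes $x$. Hence $\mu(t)\in D_t(p)$ and $u_t(\mu(t))\ge u_t(x)$, which proves stability. If $x$ claims $t$, the two utilities are equal, so $x\in D_t(p)$. ∎

**Drafts.** Every course $x$ has $m+1$ *turns* $(x,1),\dots,(x,m+1)$. A *turn order* is a linear order of all turns in which $(x,j)$ precedes $(x,j+1)$. In a *draft*, every course has a fixed list of applicants. At each of its turns it takes the $\succ_x$-best remaining TA on its list, if there is one. Capacities are ignored. Since each course has more turns than there are TAs, every listed TA is eventually taken.

In the *draft at $p$*, the list of $x$ is $\{t: x\in D_t(p)\}$. We call $p$ *clearing* if every course $x$ takes at most $c_x$ TAs, and exactly $c_x$ when $p_x>0$. The outcome is then a matching supported by $p$.

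The *proportional order* gives turn $(x,j)$ the *time* $(j-1)/c_x$ and sorts the turns by time, breaking ties by a fixed order of the courses. For equal capacities it is round robin. The next lemma is the guarantee of [3], extended to drafts with lists.

**Lemma 2.** *Consider a draft among some of the courses in the proportional order. Let $A$ be the set taken by $x$. Let $B$ be a nonempty set of TAs taken by $y\ne x$, all of whom are on the list of $x$. Then*

$$\frac{v_x(A)}{c_x}\ge\frac{v_x(B)-\max_{t\in B}v_x(t)}{c_y}.$$

*Proof.* Fix an integer $\gamma$ with $1\le\gamma\le\max_{t\in B}v_x(t)$. Let $a_\gamma$ and $b_\gamma$ count the TAs in $A$ and $B$, respectively, whose value to $x$ is at least $\gamma$. The last of these $b_\gamma$ TAs is taken at time at least $(b_\gamma-1)/c_y$. If turn $(x,a_\gamma+1)$ came before that pick, then $x$ would take a TA of value at least $\gamma$ at each of its first $a_\gamma+1$ turns, which is impossible. Thus

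$$a_\gamma/c_x\ \ge\ (b_\gamma-1)/c_y. \tag{1}$$

Summing (1) over $\gamma$ proves the lemma. ∎

Lemmas 1 and 2 together give the following.

**Corollary 1.** *If $p$ is clearing for the proportional order, then the draft at $p$ produces a stable MEF1 matching.*

**Two known results.** A Pure-Circuit instance consists of nodes and gates, with every node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these rules.

- A NOT gate with input $0$ or $1$ outputs the opposite bit.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which is not $\bot$. If the input is $0$ or $1$, both outputs equal it.

**Fact 1** ([6, Corollary 2.3]). *Pure-Circuit with these gates is PPAD-complete, even when every node is the input of exactly one gate.*

**Fact 2** (Linear-FIXP = PPAD [7]). *Suppose that a circuit with gates $+,-,\min,\max$ and rational constants maps a box with rational endpoints into itself. Then the map has a rational fixed point of polynomial size, and finding one is in PPAD.*

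## 3 Hardness Results

When a course raises its cutoff, the TAs it loses increase the demand for other courses. This monotonicity is what makes deferred acceptance work. MEF1 can reverse the effect: a course that loses a valuable TA with a low grade must be compensated by a TA who would otherwise have gone elsewhere. We use this to build negation.

**Theorem 1.** *Finding a stable MEF1 matching is PPAD-complete, even when every TA applies to at most three courses and has utilities in $\{0,1,2\}$, every course has at most three distinct positive values, and all capacities lie in $\{8,128,384\}$.*

*More generally, for an integer $K\ge1$, fixed or given in unary, finding a stable $K$-MEF1 matching is PPAD-complete under the same restrictions with capacities in $\{8,128K^3,384K^4\}$. In the hard instances, every solution is feasible.*

*Proof.* Membership follows from Theorem 6. For hardness, we first put Pure-Circuit into a uniform shape.

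A *threshold circuit* has gates with one or two inputs and one or two outputs. Every node is the output of exactly one gate and the input of exactly one gate. Each node $w$ has a threshold $\theta_w\in\{1,2\}$. A solution gives each node a value $\mathrm{val}(w)\in\{0,1,2,3\}$ such that, if $w$ is an output of a gate whose input values sum to $a$,

$$a<\theta_w\ \Rightarrow\ \mathrm{val}(w)=3,\qquad a>\theta_w\ \Rightarrow\ \mathrm{val}(w)=0. \tag{2}$$

**Lemma 3.** *Solving a threshold circuit is PPAD-hard.*

*Proof.* Start from Fact 1. Keep each NOT and NOR gate, and give its output threshold $1$. Replace a PURIFY gate having input $w_0$ and outputs $w_1,w_2$ by two gates. The first has input $w_0$ and a new output $w'$ of threshold $1$. The second has input $w'$ and outputs $w_1,w_2$ of thresholds $1$ and $2$.

Decode value $0$ as $0$, value $3$ as $1$, and the other values as $\bot$. By (2), the NOT and NOR gates are satisfied. If $\mathrm{val}(w_0)\in\{0,3\}$, it is inverted twice, so both $w_1$ and $w_2$ copy it. In every case $\mathrm{val}(w')$ differs from at least one of the two thresholds, so one of $w_1,w_2$ has value $0$ or $3$. ∎

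**The probe.** Put $Z=128K^3$ and $Y=3KZ$. A *probe with threshold $\theta\in\{1,2\}$* has three courses $x,y,z$ with capacities $8,Y,Z$. It has the following TAs.

- Five *shared* TAs. Of these, $l_1,l_2$ have utility $1$ for $x$ and $z$, and $s_1,s_2,s_3$ have utility $1$ for $x$, $y$ and $z$.
- A *guard* $h$, who applies only to $x$.
- Six *relays* $f_1,\dots,f_6$, with utility $2$ for $x$.
- An *output* TA $e$, with utility $2$ for $y$.
- $Y-2$ *fillers* who apply only to $y$, and $Z$ fillers who apply only to $z$.

Guards and fillers have utility $1$ for their course. A relay or an output TA may also have a second choice, of utility $1$, which is the course $x$ of another probe. She is then an *incoming* TA of that probe. Each probe will have at most six incoming TAs.

The applicants to each course, in increasing order of grade, are

$$
\begin{aligned}
x:&\quad f_1,\dots,f_\theta,\ l_1,l_2,\ f_{\theta+1},\dots,f_6,\ h,\ s_1,s_2,s_3,\ \text{incoming TAs};\\
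y:&\quad e,\ s_1,s_2,s_3,\ \text{fillers};\\
z:&\quad \text{fillers},\ l_1,l_2,\ s_1,s_2,s_3.
\end{aligned}
$$

The valuations are as follows.

| | each $l_i$ | each $s_i$ | any other applicant |
|---|---|---|---|
| $v_x$ | $4K^2YZ$ | $2KY$ | 1 |
| $v_y$ | 0 | $Y$ | 1 |
| $v_z$ | $Z$ | $4KY$ | 1 |

**The instance.** For each gate, create a chain of probes, consisting of three probes with threshold $\theta_w$ for each output $w$ of the gate. The output TAs of these three probes are the *TAs of node $w$*. The incoming TAs of the first probe in the chain are the TAs of the gate's input nodes. The incoming TAs of each later probe are the relays of the preceding probe. The relays of the last probe have no second choice.

This instance has size polynomial in $K$ and in the size of the circuit, and it meets the stated restrictions. The following lemma describes how a probe behaves.

**Lemma 4.** *Fix a stable $K$-MEF1 matching and a probe with threshold $\theta$. Let $a$ be the number of incoming TAs in $A_x$.*

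1. *An incoming TA is in $A_x$ if and only if she is not assigned to her first choice.*
2. *Exactly $a$ of the probe's relays are outside $A_x$.*
3. *If $a<\theta$, then $e\notin A_y$. If $a>\theta$, then $e\in A_y$.*
4. *The courses $x,y,z$ are full.*

*Proof.* We use two observations repeatedly. An applicant is qualified for a course if the number of its members with a higher grade is less than its capacity. Also, if a course claims two members of another course of capacity $c$, and values each at least $V$, then its benchmark $\beta$ toward that course is at least $V/c$.

The incoming TAs have the highest grades in $x$, and there are at most six of them. They are therefore qualified for $x$, and stability gives part 1.

Course $z$ has $Z$ fillers who apply nowhere else, so it is full. Since $Z>5$, it holds a filler. Thus all five shared TAs are qualified for $z$. By stability they are all assigned, and $z$ claims them all.

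The fillers of $y$ are qualified for $y$ and hence assigned to it, leaving two seats. If $y$ holds at most one $s_i$ and does not hold $e$, it has a vacancy that $e$ wants. Therefore

$$e\in A_y\iff y\text{ holds at most one }s_i. \tag{3}$$

*Step 1: $z$ holds at most one $s_i$.* Otherwise $y$ holds at most one, so $\mathsf{AvgUtil}(y)\le2$. By (3), $y$ holds $e$ and so claims every $s_i$. Then $\beta(y,z)\ge Y/Z=3K>2K$, contradicting $K$-MEF1.

*Step 2: $x$ holds at most one shared TA.* By Step 1,

$$\mathsf{AvgUtil}(z)\le\frac{2Z+4KY+Z}{Z}=3+12K^2\le15K^2.$$

Each shared TA is worth at least $Z$ to $z$. If $x$ held two, then $\beta(z,x)\ge Z/8=16K^3>15K^3$, a contradiction.

*Step 3: $x$ holds the guard and exactly one shared TA.* By Step 2, at most seven members of $A_x$ have a higher grade than $h$. So $h$ is qualified, and stability gives $h\in A_x$. Consequently $x$ claims every $s_i$. If $x$ held no shared TA, then $\mathsf{AvgUtil}(x)\le1$, and $y$ would hold two of the $s_i$ by Step 1. This gives $\beta(x,y)\ge2K>K$, a contradiction.

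*Step 4: $x$ holds exactly the relays $f_{a+1},\dots,f_6$.* After the guard, the shared TA and the incoming TAs, $6-a$ seats remain. Every relay has $x$ as her unique first choice. By stability, these seats are filled by the $6-a$ relays with the highest grades.

This proves part 2 and shows that $x$ is full. By Steps 1 and 2, $y$ holds at least one $s_i$, so (3) shows that $y$ is full. This proves part 4.

*Step 5: the case $a<\theta$.* Here $f_\theta\in A_x$, so $x$ claims $l_1$ and $l_2$. If $x$ held neither, both would be in $A_z$. We would then have $\mathsf{AvgUtil}(x)\le2KY$ and $\beta(x,z)\ge4K^2Y$, a contradiction. So the shared TA of $x$ is one of the $l_i$. By Step 1, $y$ holds two of the $s_i$, and (3) gives $e\notin A_y$.

*Step 6: the case $a>\theta$.* Here $f_{\theta+1}\notin A_x$. By stability, every member of $A_x$ has a higher grade than she does. So $x$ holds neither $l_i$, and it holds one $s_i$. If $y$ held the other two, then $\mathsf{AvgUtil}(z)\le3$ and $\beta(z,y)\ge4K$, a contradiction. Now (3) gives $e\in A_y$. ∎

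Given a stable $K$-MEF1 matching, let $\mathrm{val}(w)$ be the number of TAs of node $w$ who are not assigned to their first choice. By part 1, the number $a$ for the first probe of a gate is the sum of the gate's input values. By parts 1 and 2, every probe in the chain has the same $a$. Part 3 then gives (2), so $\mathrm{val}$ solves the threshold circuit. Part 4 shows that the matching is feasible. ∎

The proof uses unequal capacities to force the behaviour of a probe from the MEF1 inequalities alone. If the matching must be the outcome of a draft, a simpler probe suffices.

**Theorem 2 (♣).** *Finding clearing cutoffs for a given round-robin order is PPAD-complete, even when every course has capacity $8$ and every TA applies to at most two courses.*

## 4 Polynomial Time Tractable Cases

We begin with ties of length two. In view of Theorem 2, we do not look for a single draft among all courses. Instead, each pair of courses holds its own draft, which restores monotonicity.

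**Theorem 3.** *If the tie length is at most two, a stable MEF1 matching can be found in polynomial time.*

*Proof.* Every demand set has at most two elements. For a cutoff vector $p$ and courses $x\neq y$, let $P_{xy}=\{t:D_t(p)=\{x,y\}\}$ be their *pool*.

Restrict the proportional order to $x$ and $y$. For $0\le i\le m$, let $\sigma_{xy}(i)$ be the number of turns of $x$ among the first $i$ turns. The functions $\sigma_{xy}$ and $\sigma_{yx}$ are nondecreasing, and $\sigma_{xy}(i)+\sigma_{yx}(i)=i$. Define the *load* of $x$ by

$$\lambda_x(p)=|\{t:D_t(p)=\{x\}\}|+\sum_{y\ne x}\sigma_{xy}(|P_{xy}|).$$

**Algorithm 1 (Pairwise Drafts).**

1. Set $p=0$.
2. While some course $x$ has $\lambda_x(p)>c_x$, increase $p_x$ by one.
3. Assign every TA whose demand set is a single course to that course.
4. For each pair $\{x,y\}$, divide $P_{xy}$ by a draft between $x$ and $y$ in the proportional order, with both lists equal to $P_{xy}$.

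A course with $p_x=d_x$ has load zero, so the loop runs at most $nm$ times.

We show that increasing $p_x$ by one lowers $\lambda_x$ by at most one and lowers no other load. Exactly one TA $t$ ceases to pass $x$, and only her demand set can change.

- **Case 1: $x\notin D_t(p)$.** Nothing changes.
- **Case 2: $D_t(p)=\{x\}$.** The load of $x$ falls by one. The new demand set of $t$ does not contain $x$, and adding her to it lowers no load.
- **Case 3: $D_t(p)=\{x,y\}$.** Her new demand set is $\{y\}$. The pool shrinks by one, which lowers the share of exactly one of $x,y$ by one. Course $y$ also gains $t$. So $\lambda_y$ does not fall, and $\lambda_x$ falls by at most one.

It follows that $\lambda_x(p)\ge c_x$ holds from the first increase of $p_x$ onward. When the loop ends, $\lambda_x(p)\le c_x$ for every $x$, with equality if $p_x>0$.

Steps 3 and 4 give course $x$ exactly $\lambda_x(p)$ TAs. The output is therefore a matching supported by $p$. By Lemma 1, it is stable and $B_{xy}\subseteq P_{xy}$. If $B_{xy}$ is nonempty, Lemma 2 applied to the draft of this pool gives

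$$\mathsf{AvgUtil}(x)\ge\frac{v_x(A_x\cap P_{xy})}{c_x}\ge\beta(x,y).\qquad∎$$

We say that *valuations follow grades* if $g_t(x)>g_{t'}(x)$ implies $v_x(t)\ge v_x(t')$ for all applicants $t,t'$ to each course $x$. The next result shows that Theorem 1 depends on separating the two.

**Theorem 4 (♣; adapted from [10]).** *If valuations follow grades, a stable MEF1 matching can be found in polynomial time.*

Our last algorithm contrasts with the NP-completeness of the problem in [12] for two courses.

**Theorem 5.** *A stable MEF1 matching can be found in time $(m+1)^n$ times a polynomial in the input size.*

*Proof.* Run the draft in the proportional order at each of the at most $(m+1)^n$ cutoff vectors. By Theorem 6, one of them is clearing, and Corollary 1 applies. ∎

## 5 Existence Results

### 5.1 Clearing cutoffs always exist

**Theorem 6.** *For every instance and every turn order, a clearing cutoff vector exists, and finding one is in PPAD. In particular, a stable MEF1 matching always exists, and finding one is in PPAD.*

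*Proof.* We allow real cutoffs, define a fractional draft that depends continuously on them, and take a fixed point. We then round the fractional draft and show that the rounded matching is itself the outcome of a draft at integer cutoffs.

**The fractional draft.** Let $p\in\prod_x[0,d_x]$. For $t\in N(x)$, define the *allowance*

$$\alpha_{tx}=\min\{1,\max\{0,r_x(t)-p_x\}\}.$$

Let $Q_1,\dots,Q_k$ be the tiers of $t$, best first. Put $E_0=0$ and

$$E_i=\max\{\alpha_{tx}:x\in Q_1\cup\dots\cup Q_i\}.$$

The *supply* of $t$ to tier $Q_i$ is $E_i-E_{i-1}$. Her supplies sum to $E_k\le1$.

Process the turns in order. During a turn $\tau$ of course $x$, go through $N(x)$ from best to worst under $\succ_x$. Of each TA $t$, take an amount $\varphi_{t\tau}$ equal to the minimum of three quantities:

- (i) one minus the amount already taken during this turn;
- (ii) the supply of $t$ to the tier containing $x$, minus the amount of $t$ already taken by courses in that tier;
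- (iii) $\alpha_{tx}$ minus the amount of $t$ already taken by $x$.

All three quantities stay nonnegative. Set $\varphi_{t\tau}=0$ for $t\notin N(x)$.

A turn is *full* if its amounts sum to one. A TA is *exhausted for $x$* once (ii) or (iii) is zero, and she then remains so. Let $\ell_x(p)$ be the total amount taken by $x$.

**Lemma 5.** *The fractional draft has the following properties.*

1. *If $t\in N(x)$ is not exhausted for $x$ at the end of a turn $\tau$ of $x$, then $\tau$ is full and $\varphi_{t'\tau}=0$ whenever $t\succ_x t'$.*
2. *The totals of the successive turns of a course have the form $1,\dots,1,\rho,0,\dots,0$ with $0\le\rho<1$. At the end of the draft, all its applicants are exhausted for it.*
3. *If $\alpha_{tx}=1$, then the total amount taken of $t$ is one, and all of it is taken by courses that she likes at least as much as $x$.*

*Proof.* For part 1, the minimum defining $\varphi_{t\tau}$ must have been (i), since otherwise $t$ would be exhausted. So the turn was full immediately after $t$ was considered.

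For part 2, the total supply is at most $m$, so some turn of the course is not full. By part 1, all its applicants are exhausted for it after the first such turn. Its later turns take nothing.

For part 3, we first show that every supply is used completely. If $E_i>E_{i-1}$, then $E_i=\alpha_{ty}$ for some $y\in Q_i$. At the end, $t$ is exhausted for $y$. Either the supply to $Q_i$ is used up, or $y$ has taken $\alpha_{ty}\ge E_i-E_{i-1}$ of $t$, which also uses it up. Now if $\alpha_{tx}=1$, the supplies of $t$ sum to one, and every tier below that of $x$ has supply zero. ∎

**The fixed point.** Define a map $F$ from $\prod_x[0,d_x]$ to itself by

$$F_x(p)=\min\{d_x,\max\{0,\ p_x+\ell_x(p)-c_x\}\}.$$

The fractional draft has polynomially many steps, each using only $+,-,\min,\max$ and integer constants. By Fact 2, $F$ has a rational fixed point $p^*$, and finding one is in PPAD. From now on, $\alpha$, $\varphi$ and $\ell$ are evaluated at $p^*$.

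If $\ell_x>c_x$, then $p_x^*=d_x$. All allowances of $x$ are then zero, which gives $\ell_x=0$, a contradiction. If $\ell_x<c_x$, then $p_x^*=0$. Hence

$$\ell_x\le c_x,\quad\text{with equality whenever }p_x^*>0. \tag{4}$$

**Rounding.** The array $\varphi$ is a fractional matching between TAs and turns. The bipartite matching polytope is integral, so $\varphi$ is a convex combination of matchings. Any matching with positive weight in this combination has two properties:

- it uses only pairs with $\varphi_{t\tau}>0$;
- it covers every TA and every turn whose amounts sum to one.

A matching $M$ with these properties can be found in polynomial time by a flow computation. Let $\mu$ assign each TA covered by $M$ to the course that owns her turn. By (4) and Lemma 5(2), $\mu$ respects the capacities and fills every course with $p_x^*>0$.

Define integer cutoffs by

$$
q_x=\begin{cases}0&\text{if }|A_x|<c_x,\\ \min_{t\in A_x}r_x(t)-1&\text{otherwise.}\end{cases}
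$$

A TA passes $x$ under $q$ exactly when she is qualified for $x$ under $\mu$.

**Lemma 6.** *If $t\notin A_x$ is qualified for $x$, then $\alpha_{tx}=1$. Moreover, $\mu$ is supported by $q$.*

*Proof.* If $x$ has a vacancy, then $p_x^*=0$ and so $\alpha_{tx}=1$. Otherwise $r_x(t)\ge r_x(t')+1$ for some $t'\in A_x$. Since $x$ took a positive amount of $t'$, we have $r_x(t')>p_x^*$. Again $\alpha_{tx}=1$.

By Lemma 5(3) and the choice of $M$, such a TA is assigned to a course that she likes at least as much as $x$. Every assigned TA also passes her own course under $q$. Thus $\mu(t)\in D_t(q)$ for every assigned TA, and $D_t(q)=\emptyset$ for every unassigned TA. Finally, $q_x>0$ only if $x$ is full. ∎

**Lemma 7.** *Let $\tau$ be a turn of $x$. Suppose that $x\in D_t(q)$ and that $M$ matches $t$ to a later turn $\tau'$. Then $M$ matches $\tau$ to a TA $t'$ with $t'\succ_x t$.*

*Proof.* Let $y$ own $\tau'$. Both $x$ and $y$ belong to $D_t(q)$, so they lie in the same tier of $t$. Since $\varphi_{t\tau'}>0$, quantity (ii) for $t$ and $x$ is positive at the end of $\tau$.

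Quantity (iii) is also positive at that moment. If $y=x$, this again follows from $\varphi_{t\tau'}>0$. If $y\ne x$, then $\alpha_{tx}=1$ by Lemma 6, while $x$ takes at most $1-\varphi_{t\tau'}<1$ of $t$ in total.

So $t$ is not exhausted for $x$ at the end of $\tau$. By Lemma 5(1), $\tau$ is full and takes nothing of any TA below $t$ in $\succ_x$. Therefore $M$ matches $\tau$ to some $t'\ne t$ with $\varphi_{t'\tau}>0$, and $t'\succ_x t$. ∎

We now show by induction over the turns that the draft at $q$ reproduces $M$. Suppose that it does so before a turn $\tau$ of $x$. By Lemma 6, every TA on the list of $x$ is covered by $M$. Those still available are exactly the listed TAs whom $M$ matches to $\tau$ or to a later turn.

If $M$ covers $\tau$, its partner is on the list of $x$, and Lemma 7 shows that she is the best available TA. If $M$ does not cover $\tau$, Lemma 7 shows that no listed TA is available. This completes the induction.

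The draft at $q$ thus produces $\mu$, which is supported by $q$. So $q$ is clearing. It was computed from $p^*$ in polynomial time, which proves membership in PPAD. The last sentence of the theorem follows from Corollary 1. ∎

**Corollary 2.** *If every TA applies to every course and $m\ge\sum_xc_x$, then there is a feasible matching that is merit-based envy-free and MEF1.*

*Proof.* Take a stable MEF1 matching. If some course had a vacancy, some TA would be unassigned. She would be qualified for that course and prefer it, contradicting stability. ∎

The existence result in [12, Theorem 13] concerns this setting with the further assumption that TAs have no ties, and it guarantees each course an average utility of at least one. Corollary 2 keeps that guarantee, allows ties, and adds fairness among the courses.

### 5.2 Stronger requirements that cannot be met

Distinct grades are needed already for the TA side: one seat and two applicants with equal grades admit no stable matching [12]. Both parts of the definition of a claim are needed too.

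**Proposition 1.** *Let $K\ge1$. If either qualification or the condition $u_t(x)\ge u_t(\mu(t))$ is removed from the definition of a claim, then some instance with two courses has no stable $K$-MEF1 matching.*

*Proof.* Take courses $x,y$ of capacity two, and two disjoint pairs $G,H$ of TAs. Course $x$ values each member of $G$ at an integer $V>2K$ and each member of $H$ at $1$.

For qualification, let the members of $G$ like both courses equally. Let the members of $H$ apply only to $x$ and have the highest grades there. The only stable matching has $A_x=H$ and $A_y=G$. Without the qualification test, $x$ claims both members of $G$. Then $\beta(x,y)=V/2>K=K\cdot\mathsf{AvgUtil}(x)$.

For the other condition, let all four TAs apply to both courses and prefer $y$. Let $G$ have the highest grades in both courses. The only stable matching is the same as before. Both members of $G$ are qualified for $x$, so the same inequality holds. ∎

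The second example is in the spirit of [11, Proposition 5.1].

## 6 Conclusion

When grades within a course are distinct, merit-based envy-freeness for TAs is always compatible with non-wastefulness and merit-based EF1 for courses, however little the instructors' valuations have to do with grades. Separating merit from value does change the complexity: the problem becomes PPAD-complete, and it does so exactly when ties reach length three.

Two questions remain. What is the complexity of finding a stable MEF1 matching when all capacities are equal? Theorem 2 shows hardness only for matchings that must come from a prescribed round-robin draft. Also, can the running time in Theorem 5 be improved to $f(n)$ times a polynomial?

## Appendix

### A Missing Proof of the Hardness Section

*Proof of Theorem 2.* Membership follows from Theorem 6. For hardness, use the construction of Theorem 1 with the following changes to each probe.

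- Delete $z$, its fillers, and the TAs $l_2,s_2,s_3$.
- Give $y$ capacity $8$ and seven fillers.
- Keep the relative order of all remaining grades.
- Set $v_x(l_1)=3$ and $v_x(s_1)=v_y(s_1)=2$, and give every other applicant value $1$.

Now $l_1$ applies only to $x$, and $s_1$ likes $x$ and $y$ equally. In each round of the draft, let $x$ precede the course $y$ of the same probe.

Let $p$ be clearing and let $\mu$ be its outcome, which is stable by Lemma 1. It suffices to prove parts 1–3 of Lemma 4. Part 1 follows from stability as before, and $y$ holds all seven of its fillers.

The TA $s_1$ passes both courses. Otherwise one of them would have a positive cutoff and at most seven passing applicants, so it could not be full. There are now two possibilities.

- If $l_1$ passes $x$, then $x$ takes her at its first turn, and $y$ takes $s_1$ at its first turn. Course $y$ has no room for $e$, so $e\notin A_y$.
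- If $l_1$ does not pass $x$, then $x$ takes $s_1$ at its first turn. Stability gives $e\in A_y$.

In both cases $x$ holds exactly one of $l_1,s_1$. At most seven of its members have a higher grade than the guard, so it holds the guard. As in Step 4 of Lemma 4, it holds exactly the relays $f_{a+1},\dots,f_6$. This proves part 2.

If $a<\theta$, then $f_\theta$ passes $x$. So does $l_1$, and hence $e\notin A_y$. If $a>\theta$, then $f_{\theta+1}$ is not assigned to her unique first choice $x$, so she does not pass it. Neither does $l_1$, and hence $e\in A_y$. This proves part 3, and the decoding in Theorem 1 solves the threshold circuit. ∎

### B Missing Proof of the Polynomial Time Section

*Proof of Theorem 4.* We follow [10, Algorithm 2], replacing round robin by the proportional order. Call a turn $(x,j)$ with $j\le c_x$ a *seat*. Each seat of $x$ ranks $N(x)$ by grade. Each TA ranks the seats of the courses to which she applies by utility, breaking ties in favour of earlier turns. Compute a stable matching of this one-to-one instance in polynomial time [8, 9], and let $\mu$ be the induced matching of TAs to courses.

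Suppose that $t$ is qualified for $x$ and strictly prefers it to $\mu(t)$. Then some seat of $x$ is empty or holds a TA with a lower grade, and it forms a blocking pair with $t$. Hence $\mu$ is stable.

For MEF1, fix $x\ne y$ with $B_{xy}\ne\emptyset$. Define $a_\gamma$ and $b_\gamma$ as in Lemma 2, with $A=A_x$ and $B=B_{xy}$. Suppose that (1) fails for some $\gamma$. Then

$$a_\gamma/c_x<(b_\gamma-1)/c_y<1,$$

so $(x,1),\dots,(x,a_\gamma+1)$ are all seats.

Among the $b_\gamma$ TAs counted, let $t$ hold the latest seat. Its time is at least $(b_\gamma-1)/c_y$, and $u_t(x)\ge u_t(y)$. She therefore prefers each of these $a_\gamma+1$ seats of $x$ to her own. By stability, each of them holds a TA with a higher grade in $x$, and hence with value at least $v_x(t)\ge\gamma$. This contradicts the definition of $a_\gamma$.

So (1) holds for every $\gamma$, and summing gives $\mathsf{AvgUtil}(x)\ge\beta(x,y)$. ∎
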